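# Identifiability of Set-valued Operators: An Exact Criterion and a Rank–Nullity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial smoothness explains why iterative methods for nonsmooth problems reach a low-dimensional manifold in finitely many steps. For set-valued operators, Qin and Liang proved such identification under partial smoothness, resolvent-regularity and non-degeneracy. These assumptions are only sufficient, and they do not tell how large the identified set must be in the degenerate case. In this paper we give a necessary and sufficient criterion for identification. It applies to topological manifolds and to all closed convex-valued operators whose graph locally looks like $\mathbb R^n$, and it needs no monotonicity. For a partly smooth operator, any two of non-degeneracy, identifiability and this graph property imply the third. We also prove a rank–nullity formula for the least dimension of an identifiable set at an arbitrary dual vector. Finally, we characterize when the lower bound given by the face of the dual vector is attained, and show that for resolvent-regular operators a Lipschitz manifold then attains it.

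## 1 Introduction

Solutions of nonsmooth problems often lie on a manifold that records their active constraints, support or rank. Wright described this structure by identifiable surfaces [17]. Lewis introduced partial smoothness [9], and Hare and Lewis connected the two notions [6].

The property of interest is *identifiability*. For an operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$, a dual vector $\bar u\in A(\bar x)$ and a set $\mathcal M$, it reads
$$
x^{(k)}\to\bar x,\quad A(x^{(k)})\ni u^{(k)}\to\bar u\quad\Longrightarrow\quad x^{(k)}\in\mathcal M\ \text{ for all large }k. \tag{1.1}
$$
The main theorem of Qin and Liang [12] explains (1.1) geometrically. Suppose $A$ is partly smooth and resolvent-regular, and $\bar u\in\operatorname{ri}A(\bar x)$. Then $\bar x+\gamma\bar u$ is interior to the local union of the sets $x+\gamma A(x)$, $x\in\mathcal M$, and membership in this union forces identification.

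Several related results are available. For functions and $C^2$ manifolds, Drusvyatskiy and Lewis [3] characterize identifiability by partial smoothness, prox-regularity and non-degeneracy. Wu, Lee and Xie [18, Lemma 3.5] extend the sufficiency to $C^1$ manifolds. For operators, Lewis, Liang and Tian [10] require a smooth graph and a projection of constant rank. Degenerate identification has been studied in structured classes, including mirror-stratifiable functions [4] and constrained primal–dual problems [2]. Wang, Ma and Fattahi [16] give an obstruction to $C^2$ identifiable manifolds for finite-max composites. These results do not say what regularity a general operator needs, or how small an identifiable set can be.

**Contribution.** We answer both questions through the topology of the graph. Call $A$ *chart-regular* if its graph is locally homeomorphic to an open subset of $\mathbb R^n$. Every resolvent-regular operator has this property.

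1. Theorem 1 characterizes the interior inclusion and identification by a condition on the values of $A$ along $\mathcal M$. It requires no smoothness, sharpness or monotonicity, and it covers degenerate dual vectors.
2. Corollary 1 contains the theorem of [12]. It replaces resolvent-regularity by a strictly weaker assumption that is also necessary.
3. Theorem 2 shows that every chart-regular operator satisfies
$$
\min\{\dim S: S\text{ is identifiable at }\bar x\text{ for }\bar u\}\;+\liminf_{\operatorname{gph}A\ni(x,u)\to(\bar x,\bar u)}\dim A(x)\;=\;n .
$$
The minimum is at least the codimension of the smallest face of $A(\bar x)$ containing $\bar u$.
4. For resolvent-regular operators, Theorem 3 decides when a Lipschitz manifold attains this lower bound. Examples show that "Lipschitz" cannot be replaced by "$C^1$", and that in general no manifold need attain the minimum.

**Paper organization.** Section 2 collects the tools. Section 3 recalls partial smoothness and introduces chart-regularity. The main results are proved in Section 4 and illustrated in Section 5.

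## 2 Notations and preliminaries

We write $\mathbb B_r(x)$ for a closed ball and $P_L$ for the orthogonal projector onto a subspace $L$. For a convex set, $\operatorname{ri}$, $\operatorname{rbd}$ and $\operatorname{par}$ denote the relative interior, the relative boundary and the parallel subspace. The symbol $\dim$ means covering dimension, which is the usual dimension for convex sets and manifolds.

A set $\mathcal M\subset\mathbb R^n$ is a *topological $m$-manifold around* $\bar x$ if $\bar x$ has an open neighborhood in $\mathcal M$ homeomorphic to $\mathbb R^m$. A continuous map is *proper* if preimages of compact sets are compact.

### 2.1 Set-valued operators and monotonicity

**Throughout, $A:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph and convex, possibly empty, values.** Since our results are local, it suffices that this holds over a closed ball around $\bar x$.

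For a nonempty compact set $K\subset A(\bar x)$, put
$$
G_\varepsilon=\{(x,u)\in\operatorname{gph}A:\ \|x-\bar x\|<\varepsilon,\ \operatorname{dist}(u,K)<\varepsilon\}.
$$
These sets form a base of open neighborhoods of $\{\bar x\}\times K$ in the graph. Unless stated otherwise, $K=\{\bar u\}$. In that case $G_\varepsilon$ is the graph of the localization $A_\varepsilon$.

**Definition 1 (Identifiable set [3]).** A set $S$ is *identifiable* at $\bar x$ for $\bar u\in A(\bar x)$ if $G_\varepsilon\subset S\times\mathbb R^n$ for some $\varepsilon>0$. Equivalently, (1.1) holds for $S$.

**Definition 2 (Resolvent-regularity [12]).** The operator $A$ is *$r$-resolvent-regular* at $\bar x$ for $\bar u$ if there is $\varepsilon>0$ such that $r\,\mathrm{Id}+A_\varepsilon$ is monotone and, for each $\gamma\in\,]0,1/r[$, the resolvent $(\mathrm{Id}+\gamma A_\varepsilon)^{-1}$ is single-valued and continuous on a neighborhood of $\bar x+\gamma\bar u$.

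We center this neighborhood at $\bar x+\gamma\bar u$ because that is where the resolvent is used in [12].

**Lemma 1 (Minty [11]).** If $T$ is maximally monotone and $\mu>0$, then $(x,t)\mapsto x+\mu t$ is a homeomorphism of $\operatorname{gph}T$ onto $\mathbb R^n$.

For $u\in A(x)$, define
$$
L(x,u)=\{v:\ u\pm tv\in A(x)\text{ for some }t>0\}.
$$
This is the subspace parallel to the smallest face of $A(x)$ containing $u$. It lies in $\operatorname{par}A(x)$, with equality exactly when $u\in\operatorname{ri}A(x)$. For every convex combination of points $u_i\in A(x)$,
$$
u=\sum\nolimits_l\lambda_lu_l,\quad\lambda_i>0\quad\Longrightarrow\quad u_i-u\in L(x,u). \tag{2.1}
$$
Indeed, both points $u\pm\lambda_i(u_i-u)$ are convex combinations of points of $A(x)$.

### 2.2 Cohomology and dimension

Let $H^q$ denote Čech cohomology with integer coefficients. For a locally compact space $X$ with one-point compactification $X^+$, put $H^q_c(X)=H^q(X^+,\{\infty\})$. We say that a map has *convex-like fibers* if each nonempty fiber is homeomorphic to a compact convex subset of a Euclidean space.

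**Lemma 2 ([15, Chapter 6]).**

(i) (Vietoris–Begle) A continuous surjection between compact metric spaces with convex-like fibers induces isomorphisms in cohomology.

(ii) For a compact metric pair $(X,X')$, one has $H^q(X,X')\cong H^q_c(X\setminus X')$.

(iii) (Alexander duality) If $X$ is closed in an open set $W\subset\mathbb R^n$, then $H^n_c(X)\cong H_0(W,W\setminus X)$. Thus $H^n_c(X)\neq0$ if and only if $X$ contains a connected component of $W$.

Let $(X,X')$ be a compact metric pair and $\psi$ a continuous map from $X$ to a metric space. If both $\psi$ and $\psi|_{X'}$ have convex-like fibers, then (i) and the five lemma give
$$
H^q(\psi(X),\psi(X'))\cong H^q(X,X')\quad\text{for all }q. \tag{2.2}
$$
This does not require $X'=\psi^{-1}(\psi(X'))$.

**Lemma 3 ([7, 8]).** The following hold for nonempty subsets of Euclidean spaces.

(i) Dimension is monotone under inclusion, and $\dim(X\times Y)\le\dim X+\dim Y$.

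(ii) A countable union of compact sets of dimension at most $q$ has dimension at most $q$.

(iii) If $Y$ is compact, then $\dim(Y\times[0,1]^q)=\dim Y+q$.

(iv) (Alexandroff) If $Y$ is compact, then $\dim Y$ is the largest $q$ such that $H^q(Y,Y')\ne0$ for some closed $Y'\subset Y$.

## 3 Partial smoothness and chart-regularity

We first recall the result to be improved, and then introduce the assumption that replaces resolvent-regularity.

### 3.1 Partly smooth operators

**Definition 3 ([12]).** Let $\mathcal M$ be a $C^p$ manifold around $\bar x$, $p\geq1$, with tangent and normal spaces $\mathcal T_{\mathcal M}$ and $\mathcal N_{\mathcal M}$. An upper semicontinuous operator $A$ is *partly smooth* at $\bar x$ relative to $\mathcal M$ if it has the following properties.

- (Regularity) Its values near $\bar x$ are nonempty, closed and convex.
- (Sharpness) One has $\operatorname{par}A(\bar x)=\mathcal N_{\mathcal M}(\bar x)$, and $x\mapsto P_{\mathcal T_{\mathcal M}(x)}A(x)$ is a continuous single-valued map on $\mathcal M$ near $\bar x$.
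- (Continuity) Its restriction to $\mathcal M$ is continuous near $\bar x$.

Single-valuedness of the tangential part is implicit in [12]; see Proposition 3 and Definition 9 there.

**Proposition 1 ([12, Theorem 4]).** Assume that

- **(A.1)** $A$ is partly smooth at $\bar x$ relative to $\mathcal M$;
- **(A.2)** $A$ is $r$-resolvent-regular at $\bar x$ for $\bar u$;
- **(A.3)** $\bar u\in\operatorname{ri}A(\bar x)$.

For $\gamma\in\,]0,1/r[$ and small $\varepsilon>0$, the point $\bar x+\gamma\bar u$ is interior to $\mathcal U_{\varepsilon,\gamma}=\bigcup_{x\in\mathcal M}(x+\gamma A_\varepsilon(x))$. If $u\in A_\varepsilon(x)$ and $x+\gamma u$ lies in an erosion of $\mathcal U_{\varepsilon,\gamma}$, then $x\in\mathcal M$.

Our proofs do not use this proposition.

### 3.2 Chart-regular operators

**Definition 4.** Let $K\subset A(\bar x)$ be nonempty and compact. The operator $A$ is *embeddable* at $\bar x$ for $K$ if, for some $\varepsilon>0$, there is a continuous injection $\Phi:G_\varepsilon\to\mathbb R^n$. It is *chart-regular* there if $\Phi$ can be chosen to be a homeomorphism onto an open set.

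For $\varepsilon'<\varepsilon$, the set $G_{\varepsilon'}$ has compact closure in $G_\varepsilon$. After decreasing $\varepsilon$, we therefore always assume that $\Phi$ is a homeomorphism onto its image. Chart-regularity is a topological version of Rockafellar's description of monotone graphs as Lipschitz manifolds [13].

**Proposition 2 (Sufficient conditions and calculus).** Let $\gamma\in\,]0,1/r[$ and let $B:\mathbb R^n\to\mathbb R^n$ be continuous.

(i) If $r\,\mathrm{Id}+A$ is maximally monotone, then $A$ is chart-regular for every $K$, with $\Phi(x,u)=x+\gamma u$.

(ii) Under (A.2), $A$ is chart-regular at $\bar x$ for $\bar u$, with the same $\Phi$.

(iii) If each inclusion $v\in A_\varepsilon(x)+B(x)$ has at most one solution $x$, then $A$ is embeddable at $\bar x$ for $\bar u$.

(iv) Both properties in Definition 4 pass from $A$ and $K$ to $A+B$ and $K+B(\bar x)$.

*Proof.* (i) With $\mu=\gamma/(1-\gamma r)$, we have $x+\gamma u=(1-\gamma r)\big(x+\mu(u+rx)\big)$. Apply Lemma 1.

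(ii) Extend $r\,\mathrm{Id}+A_\varepsilon$ to a maximally monotone operator $r\,\mathrm{Id}+\tilde A$. As in (i), $\Phi$ maps $\operatorname{gph}\tilde A$ homeomorphically onto $\mathbb R^n$. By (A.2), $\Phi(G_\varepsilon)$ contains a neighborhood of $\Phi(\bar x,\bar u)$. Hence the graphs of $A$ and $\tilde A$ agree near $(\bar x,\bar u)$, which proves the claim.

(iii) The map $\Phi(x,u)=u+B(x)$ is injective on $G_\varepsilon$.

(iv) The map $(x,u)\mapsto(x,u+B(x))$ is a homeomorphism between the two graphs. ∎

## 4 Identifiability

This section contains the main results. Their proofs compare the graph with its image under a map $(x,u)\mapsto(x,Pu)$, where $P$ is linear. The fibers of such a map are convex, so collapsing them preserves cohomology.

### 4.1 An exact criterion for identifiability

We begin with a topological fact. Its "if" part is a form of the classical invariance of domain for acyclic set-valued maps [5]. We need both directions and include the proof.

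**Proposition 3.** Let $X\subset\mathbb R^n$ be nonempty, and let $\psi:X\to\mathbb R^n$ be proper with convex-like fibers. Then $X$ is open if and only if $\psi$ is surjective.

*Proof.* By properness, $\psi$ is a closed map and $X$ is locally compact. Thus $Y=\psi(X)$ is closed in $\mathbb R^n$, and $X$ is closed in some open set $W$. Applying (2.2) to the continuous extension $(X^+,\{\infty\})\to(Y^+,\{\infty\})$ gives $H^n_c(X)\cong H^n_c(Y)$. By Lemma 2(iii), $Y=\mathbb R^n$ if and only if $X$ contains a component of $W$.

If $X$ is open, take $W=X$ to obtain $Y=\mathbb R^n$. Conversely, suppose $Y=\mathbb R^n$. Then $X$ is connected, because $\psi$ is closed and has connected fibers and connected image. So $X$ equals the component of $W$ that it contains, and is open. ∎

Let $\mathcal M$ be a topological $m$-manifold around $\bar x$, and let $P:\mathbb R^n\to\mathbb R^{n-m}$ be linear. Call $w\in\mathbb R^{n-m}$ *persistent* if, for every sequence $\mathcal M\ni x^{(k)}\to\bar x$, there is a bounded sequence with $u^{(k)}\in A(x^{(k)})$ for large $k$ and $Pu^{(k)}\to w$.

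Denote the set of persistent vectors by $\Lambda$. Closedness of the graph gives $\Lambda\subset PA(\bar x)$. Equality holds if $A$ is lower semicontinuous at $\bar x$ along $\mathcal M$.

**Theorem 1 (Identifiability).** Let $\bar u\in A(\bar x)$, and suppose that the slice
$$
K=\{u\in A(\bar x):Pu=P\bar u\}
$$
is bounded. Let $A$ be embeddable at $\bar x$ for $K$ through $\Phi:G_\varepsilon\to\mathbb R^n$, and define the local union
$$
\mathcal U=\{\Phi(x,u):(x,u)\in G_\varepsilon,\ x\in\mathcal M\}.
$$
Then the following are equivalent.

(a) $P\bar u\in\operatorname{int}\Lambda$.

(b) $\Phi(\bar x,u)\in\operatorname{int}\mathcal U$ for every $u\in K$.

(c) $\mathcal M$ is identifiable at $\bar x$ for every $u\in K$, and $A$ is chart-regular at $\bar x$ for $K$.

Moreover, a pair $(x,u)\in G_\varepsilon$ satisfies $x\in\mathcal M$ if and only if $\Phi(x,u)\in\mathcal U$.

**Remark 1.** Condition (a) involves only values of $A$ on $\mathcal M$, and only limits at the single point $\bar x$. If $P$ is injective on $\operatorname{par}A(\bar x)$, then $K=\{\bar u\}$. Allowing a larger slice lets the theorem treat degenerate dual vectors; see Example 2. For $K=\{\bar u\}$ and $\Phi(x,u)=x+\gamma u$, the set $\mathcal U$ is the local union $\mathcal U_{\varepsilon,\gamma}$ of [12].

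*Proof.* The last assertion follows from the injectivity of $\Phi$.

Put $\bar w=P\bar u$ and $\psi(x,u)=(x,Pu)$. By a *box* we mean a product $\mathcal M_0\times D$, where $\mathcal M_0$ is an open neighborhood of $\bar x$ in $\mathcal M$ homeomorphic to $\mathbb R^m$, and $D$ is an open ball centered at $\bar w$. Boxes are homeomorphic to $\mathbb R^n$ and can be taken arbitrarily small. For a box and a number $R>\max_{u\in K}\|u\|$, let
$$
X=\{(x,u)\in\operatorname{gph}A:\ \psi(x,u)\in\mathcal M_0\times D,\ \|u\|\le R\}.
$$
This set contains $\{\bar x\}\times K$. The map $\psi:X\to\mathcal M_0\times D$ is proper and has convex fibers. For fixed $R$ and $\eta>0$,
$$
X\subset G_\eta\quad\text{whenever the box is small enough.} \tag{4.1}
$$
Indeed, if a bounded sequence in the graph has $\psi$-images tending to $(\bar x,\bar w)$, then all its cluster points lie in $\{\bar x\}\times K$.

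**(a) ⇒ (b): interior inclusion.** We claim that, for some $R$, the map $\psi:X\to\mathcal M_0\times D$ is onto for every sufficiently small box. Otherwise there are sequences $\mathcal M\ni x^{(k)}\to\bar x$ and $w^{(k)}\to\bar w$ with
$$
w^{(k)}\notin P\big(A(x^{(k)})\cap\mathbb B_k(0)\big). \tag{4.2}
$$
Choose a simplex with vertices $w_0,\dots,w_{n-m}\in\Lambda$ that has $\bar w$ in its interior. Take bounded sequences $u_i^{(k)}\in A(x^{(k)})$ with $Pu_i^{(k)}\to w_i$. For large $k$, the points $Pu_i^{(k)}$ are affinely independent, and $w^{(k)}$ has positive barycentric coordinates with respect to them. The corresponding convex combinations of the $u_i^{(k)}$ are bounded, belong to $A(x^{(k)})$, and are mapped by $P$ to $w^{(k)}$. This contradicts (4.2).

Fix such an $R$, and a box for which $\psi$ is onto and $X\subset G_\varepsilon$. Identify the box with $\mathbb R^n$ and apply Proposition 3 to $\psi\circ\Phi^{-1}$ on $\Phi(X)$. It follows that $\Phi(X)$ is open. Since $\Phi(\{\bar x\}\times K)\subset\Phi(X)\subset\mathcal U$, we obtain (b).

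**(b) ⇒ (c): manifold identification.** The set $W=\Phi^{-1}(\operatorname{int}\mathcal U)$ is open in the graph and contains $\{\bar x\}\times K$. Hence it contains some $G_\eta$. Injectivity gives $W\subset\mathcal M\times\mathbb R^n$, which proves identifiability. Also, $\Phi$ maps $W$ homeomorphically onto $\operatorname{int}\mathcal U$. Thus $\Phi(G_\eta)$ is open, which proves chart-regularity.

**(c) ⇒ (a): necessity.** Since $K$ is compact, there is $\eta>0$ such that $G_\eta\subset\mathcal M\times\mathbb R^n$ and $G_\eta$ is homeomorphic to an open subset of $\mathbb R^n$. Take $R=\eta+\max_{u\in K}\|u\|$ and a box satisfying (4.1). Then
$$
X=\{(x,u)\in G_\eta:\ x\in\mathcal M_0,\ Pu\in D\}.
$$
As $\mathcal M_0$ is open in $\mathcal M$, the set $X$ is open in $G_\eta$. It is therefore homeomorphic to an open subset of $\mathbb R^n$, and Proposition 3 gives $\psi(X)=\mathcal M_0\times D$. In particular, $D\subset\Lambda$. ∎

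### 4.2 Relation with partial smoothness

For partly smooth operators, Theorem 1 determines the exact roles of (A.2) and (A.3).

**Corollary 1.** Assume (A.1) and let $\bar u\in A(\bar x)$. Any two of the following imply the third:

(i) $\bar u\in\operatorname{ri}A(\bar x)$;

(ii) $\mathcal M$ is identifiable at $\bar x$ for $\bar u$;

(iii) $A$ is chart-regular at $\bar x$ for $\bar u$.

Under (i), property (ii) holds if and only if $A$ is embeddable at $\bar x$ for $\bar u$. In that case $\Phi(\bar x,\bar u)\in\operatorname{int}\mathcal U$ for every embedding $\Phi$.

**Remark 2.** Taking $\Phi(x,u)=x+\gamma u$ recovers Proposition 1, without erosion. By Proposition 2(iii), it suffices that a single localized resolvent be at most single-valued. Monotonicity and the existence and continuity of the resolvent need not be assumed. It also suffices that $A_\varepsilon^{-1}$ be at most single-valued. Unlike the constant rank property of [10], the corollary requires no differentiability of the graph.

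*Proof.* Let $P$ be the projector onto $\mathcal N_{\mathcal M}(\bar x)\cong\mathbb R^{n-m}$. By sharpness, $P$ maps the affine hull of $A(\bar x)$ bijectively onto this space, so $K=\{\bar u\}$. By continuity, $\Lambda=PA(\bar x)$. Hence (i) is condition (a) of Theorem 1.

The theorem now shows that (ii) and (iii) imply (i). It also shows that (i) and embeddability imply (ii), (iii) and the interior inclusion. It remains to prove that (ii) implies embeddability.

Let $\chi$ be a coordinate chart of $\mathcal M$ at $\bar x$. By (ii), the map $\Phi(x,u)=(\chi(x),Pu)$ is defined and continuous on $G_\varepsilon$ for small $\varepsilon$. For $x\in\mathcal M$ near $\bar x$, sharpness shows that any two elements of $A(x)$ differ by a vector in $\mathcal N_{\mathcal M}(x)$. The map $P$ is injective on this space, because normal spaces vary continuously. Thus $\Phi$ is injective. ∎

**Remark 3 (Exact tolerance for dual errors).** Assume (A.1), and let $A$ be chart-regular at $\bar x$ for each $u\in A(\bar x)$. By Corollary 1 and closedness of the graph,
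$$
\{u:\ \exists\, x^{(k)}\to\bar x,\ x^{(k)}\notin\mathcal M,\ A(x^{(k)})\ni u^{(k)}\to u\}=\operatorname{rbd}A(\bar x).
$$
Consequently, in any norm, a sequence in the graph with $x^{(k)}\to\bar x$ and
$$
\limsup\nolimits_k\|u^{(k)}-\bar u\|<\operatorname{dist}\big(\bar u,\operatorname{rbd}A(\bar x)\big)
$$
eventually satisfies $x^{(k)}\in\mathcal M$. No larger threshold has this property.

### 4.3 The least dimension of an identifiable set

When (A.3) fails for a partly smooth chart-regular operator, Corollary 1 shows that $\mathcal M$ is not identifiable. We now compute how large an identifiable set must be. No manifold is given in advance, and partial smoothness is not assumed. Define the *nullity*
$$
\nu=\liminf_{\operatorname{gph}A\ni(x,u)\to(\bar x,\bar u)}\dim A(x).
$$
Here and below, the lower limit allows $(x,u)=(\bar x,\bar u)$.

**Theorem 2 (Rank–nullity).** Let $A$ be chart-regular at $\bar x$ for $\bar u$. Then the least dimension of a set identifiable at $\bar x$ for $\bar u$ is $n-\nu$. Moreover,
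$$
\nu=\liminf_{\operatorname{gph}A\ni(x,u)\to(\bar x,\bar u)}\dim L(x,u)\ \le\ \dim L(\bar x,\bar u). \tag{4.3}
$$

**Remark 4.** Under (A.1), every identifiable set $S$ therefore satisfies
$$
\dim S-\dim\mathcal M\ \ge\ \dim A(\bar x)-\dim L(\bar x,\bar u).
$$
The right-hand side is positive exactly when $\bar u$ is degenerate.

**Remark 5.** For monotone operators, the upper bound $n-\nu$ also follows from the rectifiability of singular sets [1, 19]. For convex bodies, the description of the supports of curvature measures by faces [14, Section 4.5] is a relative of the lower bound. The proof below uses neither monotonicity nor a convex potential.

*Proof.* **Step 1: a lower bound at one point.** Let $G_\varepsilon$ be homeomorphic to an open subset of $\mathbb R^n$. Let $(x_0,u_0)\in G_\varepsilon$, and let $S$ be identifiable at $x_0$ for $u_0$. With $L=L(x_0,u_0)$, we show that
$$
\dim S\ge n-\dim L. \tag{4.4}
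$$
Choose $\eta>0$ such that the compact set
$$
Z=\operatorname{gph}A\cap\big(\mathbb B_\eta(x_0)\times\mathbb B_\eta(u_0)\big)
$$
lies in $G_\varepsilon\cap(S\times\mathbb R^n)$. Put $\psi(x,u)=(x,P_Lu)$ and
$$
E=\{u\in A(x_0):\ P_Lu=P_Lu_0,\ \|u-u_0\|=\eta\}.
$$
If $u_0\in\operatorname{conv}E$, then (2.1) yields a vector of norm $\eta$ in $L\cap L^\perp$, which is impossible. Since $\operatorname{conv}E$ is compact, there is an affine function $\ell$ with $\ell(u_0)>0$ and $\ell<0$ on $E$. If $E$ is empty, take $\ell\equiv1$.

It follows that the compact set
$$
\psi\big(\{(x,u)\in Z:\ \|u-u_0\|=\eta,\ \ell(u)\ge0\}\big)
$$
does not contain $\psi(x_0,u_0)$. Choose a closed ball $D\subset\mathbb R^n\times L$ that misses this set, is centered at $\psi(x_0,u_0)$, and has radius in $]0,\eta[$. Define the compact pair
$$
\begin{aligned}
X&=\{(x,u)\in Z:\ \psi(x,u)\in D,\ \ell(u)\ge0\},\\
X'&=\{(x,u)\in X:\ \psi(x,u)\in\operatorname{bdy}D\ \text{ or }\ \ell(u)=0\}.
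\end{aligned}
$$
Every point of $X$ satisfies $\|x-x_0\|<\eta$ and $\|u-u_0\|<\eta$. Thus $X\setminus X'$ is described within the graph by strict inequalities. It is open in $G_\varepsilon$ and contains $(x_0,u_0)$. Lemma 2(ii) and (iii) give $H^n(X,X')\ne0$.

The fibers of $\psi|_X$ are convex. So are those of $\psi|_{X'}$: over $\operatorname{bdy}D$ they are whole fibers of $\psi|_X$, and over $\operatorname{int}D$ they are intersections of such fibers with $\{\ell=0\}$. Hence $H^n(\psi(X),\psi(X'))\neq0$ by (2.2). Since $\psi(X)\subset S\times L$, Lemma 3 yields
$$
n\le\dim\psi(X)\le\dim S+\dim L.
$$
This proves (4.4).

**Step 2: an identifiable set of dimension at most $n-\nu$.** If $\nu=0$, take $\mathbb R^n$. Otherwise choose $\eta\in\,]0,\varepsilon/2[$ so small that $\dim A(x)\ge\nu$ on the compact identifiable set
$$
S=\{x\in\mathbb B_\eta(\bar x):\ A(x)\cap\mathbb B_\eta(\bar u)\ne\emptyset\}.
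$$
For $x\in S$, the convex set $C(x)=A(x)\cap\mathbb B_{2\eta}(\bar u)$ has the same dimension as $A(x)$. So there are a coordinate projection $Q:\mathbb R^n\to\mathbb R^\nu$ and a closed $\nu$-dimensional cube $I$ with rational vertices such that $I\subset QC(x)$. Therefore $S$ is the countable union of the sets
$$
S_{Q,I}=\{x\in S:\ I\subset QC(x)\}.
$$
These sets are compact, because the graph is closed and the sets $C(x)$ are uniformly bounded.

Fix a nonempty $S_{Q,I}$ and put
$$
X=\{(x,u):\ x\in S_{Q,I},\ u\in C(x),\ Qu\in I\},\qquad Y=S_{Q,I}\times I.
$$
The map $\psi(x,u)=(x,Qu)$ sends the compact set $X$ onto $Y$ with convex fibers. Let $q=\dim Y=\dim S_{Q,I}+\nu$. By Lemma 3(iv), $H^q(Y,Y')\ne0$ for some closed $Y'\subset Y$. By (2.2), $H^q(X,\psi^{-1}(Y'))\neq0$, so $q\le\dim X$. As $X\subset G_\varepsilon$, we have $\dim X\le n$. Thus $\dim S_{Q,I}\le n-\nu$, and Lemma 3(ii) gives $\dim S\le n-\nu$.

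**Step 3: conclusion.** Let $\nu'$ be the lower limit in (4.3). Since $L(x,u)\subset\operatorname{par}A(x)$, we have $\nu'\le\nu$. A set identifiable at $\bar x$ for $\bar u$ is also identifiable at all nearby points of the graph. By Step 1, its dimension is at least $n-\nu'\ge n-\nu$. Comparing with Step 2 gives $\nu'=\nu$ and the asserted minimum. ∎

### 4.4 Enlarged manifolds

In the degenerate case, [12, Corollary 2] gives identification of an enlarged manifold provided that $A$ is continuous along it, and leaves its dimension undetermined. We construct an enlarged manifold of optimal dimension from a dimension count alone.

**Theorem 3 (Enlarged identification).** Assume (A.2). Put $L=L(\bar x,\bar u)$ and $j=\dim L$. The following are equivalent.

(a) Some set of dimension $n-j$ is identifiable at $\bar x$ for $\bar u$.

(b) $\dim A(x)\ge j$ for all $(x,u)\in\operatorname{gph}A$ near $(\bar x,\bar u)$.

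(c) For every $\kappa>0$ there is a $\kappa$-Lipschitz map $g:L^\perp\to L$ such that $\widehat{\mathcal M}=\{y+g(y):y\in L^\perp\}$ is identifiable at $\bar x$ for $\bar u$.

In this case no identifiable set has smaller dimension than $\widehat{\mathcal M}$.

**Remark 6.** Step 2 below is the familiar monotonicity argument for identification, as in [18, Lemma 3.5]. It normally relies on assumed continuity and non-degeneracy. Step 1 obtains the required dual vectors from (4.3) instead.

*Proof.* Theorem 2 applies by Proposition 2(ii). It shows that (a) and (b) both mean $\nu=j$, and it gives the last assertion. Clearly (c) implies (a).

Assume (b). Claim (c) is trivial if $j=0$, so let $j\ge1$. By (4.3) and (A.2), there is $\eta>0$ such that $\dim L(x,u)\ge j$ on $G_{2\eta}$ and $r\,\mathrm{Id}+A_{2\eta}$ is monotone.

**Step 1: persistence of the face.** Let $(x^{(k)},u^{(k)})\to(\bar x,\bar u)$ in the graph, and let $e\in L$ be a unit vector. We claim that, along a subsequence,
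$$
A(x^{(k)})\ni w^{(k)}\to\bar u+\eta e \tag{4.5}
$$
for suitable vectors $w^{(k)}$.

Put $V=L^\perp+\mathbb Re$, which has dimension $n-j+1$. Consider the compact convex sets
$$
C_k=\{v\in V:\ u^{(k)}+v\in A(x^{(k)}),\ \|v\|\le\eta\},
$$
which contain $0$. For large $k$ and $v\in C_k$, the subspace $L(x^{(k)},u^{(k)}+v)$ has dimension at least $j$, so it meets $V$ nontrivially. Hence $v$ is not an extreme point of $C_k$ unless $\|v\|=\eta$. By the theorems of Minkowski and Carathéodory, $0$ is a convex combination of points $v_0^{(k)},\dots,v_n^{(k)}\in C_k$ of norm $\eta$.

Pass to a subsequence along which these points and their weights converge. We obtain a convex combination $0=\sum_i\lambda_iv_i$ with $v_i\in V$, $\|v_i\|=\eta$ and $\bar u+v_i\in A(\bar x)$. By (2.1), each $v_i$ of positive weight lies in $L\cap V=\mathbb Re$, and so equals $\pm\eta e$. Both signs occur because the weighted sum is zero. Choosing $i$ with $v_i=\eta e$ and $w^{(k)}=u^{(k)}+v_i^{(k)}$ proves (4.5).

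**Step 2: a cone condition.** Fix $\kappa>0$. We claim that, for some $\delta>0$,
$$
\|P_L(x-y)\|\le\kappa\,\|P_{L^\perp}(x-y)\|\qquad\text{for all }x,y\in\operatorname{dom}A_\delta. \tag{4.6}
$$
Otherwise there are graph sequences $(x^{(k)},u^{(k)})$ and $(y^{(k)},\tilde u^{(k)})$, both tending to $(\bar x,\bar u)$, whose first components violate (4.6). We may assume that $d^{(k)}=(x^{(k)}-y^{(k)})/\|x^{(k)}-y^{(k)}\|$ converges to a unit vector $d$. Then $\|P_Ld\|\ge\kappa\|P_{L^\perp}d\|$, so $P_Ld\neq0$.

Apply (4.5) with $e=-P_Ld/\|P_Ld\|$. Monotonicity of $r\,\mathrm{Id}+A_{2\eta}$ gives, for large $k$ in the subsequence,
$$
\langle w^{(k)}-\tilde u^{(k)},d^{(k)}\rangle\ge-r\|x^{(k)}-y^{(k)}\|.
$$
In the limit, $-\eta\|P_Ld\|\ge0$, a contradiction.

By (4.6), $\operatorname{dom}A_\delta$ is the graph of a $\kappa$-Lipschitz map from a subset of $L^\perp$ to $L$. Kirszbraun's theorem extends this map to $L^\perp$ with the same constant, which proves (c). ∎

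## 5 Applications

We first compare the regularity assumptions. We then treat two degenerate regularizers, and finally show why Theorem 2 is stated for sets rather than manifolds.

### 5.1 Operators without resolvent-regularity

**Example 1.** On $\mathbb R$, let $A(0)=[-3,3]$ and $A(x)=\{\operatorname{sign}(x)(2+\sin(1/x))\}$ for $x\ne0$. Conditions (A.1) and (A.3) hold for $\mathcal M=\{0\}$ and $\bar u=2$. Identification fails, since $A(1/(k\pi))=\{2\}$. So (A.2) cannot simply be deleted.

On $\mathbb R^2$, let $A(x)=\{-x_1^{1/3}\}\times\partial|\cdot|(x_2)$. Conditions (A.1) and (A.3) hold at $\bar x=\bar u=0$ with $\mathcal M=\mathbb R\times\{0\}$. The operator is chart-regular by Proposition 2(i) and (iv), so Corollary 1 applies. Condition (A.2) fails because $-x_1^{1/3}/x_1\to-\infty$ as $x_1\to0$. The constant rank property fails too, since the graph is locally $\{(-u_1^3,0,u_1,u_2)\}$.

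### 5.2 Identification under degeneracy

**Example 2 ($\ell_1$-norm).** Let $A=\partial\|\cdot\|_1$, let $\bar u\in A(\bar x)$ be degenerate, and put $I=\{i:|\bar u_i|<1\}$. Take $\widehat{\mathcal M}=\{x:x_I=0\}$ and $Pu=u_I$. The operator is not continuous at $\bar x$ along $\widehat{\mathcal M}$, so [12, Corollary 2] does not apply.

However, $\Lambda=[-1,1]^I$, and Theorem 1 recovers the known identifiability of $\widehat{\mathcal M}$. Since $\dim L(\bar x,\bar u)=|I|$, Theorem 2 shows that its dimension is optimal.

**Example 3 (Nuclear norm).** Let $A=\partial\|\cdot\|_*$ on $\mathbb R^{p\times p}$. In singular bases of a matrix $x$ of rank $\varrho$,
$$
A(x)=\{I_\varrho\oplus W:\ \|W\|_{\rm op}\le1\}.
$$
Let $s<t<p$, and take
$$
\bar x=\operatorname{diag}(\sigma_1,\dots,\sigma_s,0,\dots,0),\qquad \bar u=I_t\oplus\Sigma,
$$
where $\sigma_i>0$ and $\|\Sigma\|_{\rm op}<1$.

If $\|\bar u\pm v\|_{\rm op}\le1$, then the first $t$ rows and columns of $v$ vanish. Hence $L(\bar x,\bar u)$ consists of all matrices $0_t\oplus W$, and $j=(p-t)^2$. A matrix $u$ near $\bar u$ has at most $t$ singular values equal to $1$. For such $u$, the inclusion $u\in A(x)$ forces $\operatorname{rank}x\le t$, as is familiar from [4]. Thus $\dim A(x)\ge j$. By Theorem 3, there is an identifiable Lipschitz manifold of dimension $t(2p-t)$, and no identifiable set has smaller dimension.

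In contrast, every identifiable $C^1$ manifold $S$ has full dimension $p^2$. To see this, note that
$$
O_1\bar uO_2^\top\in A\big(O_1(Y\oplus0)O_2^\top\big)
$$
for orthogonal $O_1,O_2$ and symmetric positive semidefinite $Y\in\mathbb R^{t\times t}$. So $S$ contains $O_1(Y\oplus0)O_2^\top$ whenever $O_1,O_2$ are near the identity and $Y\oplus0$ is near $\bar x$.

Differentiating shows that $\mathcal T_S(\bar x)$ contains $\Omega_1\bar x+\bar x\Omega_2+(H\oplus0)$ for all skew-symmetric $\Omega_1,\Omega_2$ and symmetric $H\in\mathbb R^{s\times s}$. These are all the matrices whose lower right $(p-s)\times(p-s)$ block vanishes.

Next take $O_1,O_2$ fixing $e_1,\dots,e_s$, and $Y\oplus0=\bar x+\tau e_{s+1}e_{s+1}^\top$ with $\tau\downarrow0$. This gives $ab^\top\in\mathcal T_S(\bar x)$ for all unit vectors $a,b\in\operatorname{span}\{e_{s+1},\dots,e_p\}$ near $e_{s+1}$. Such matrices span the remaining block, which proves the claim.

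For the degenerate example in [12], where $(p,s,t)=(3,1,2)$, the active manifold has dimension $5$. The least identifiable dimension is $8$ and is attained by a Lipschitz manifold, whereas a $C^1$ manifold needs dimension $9$.

### 5.3 A least dimension attained by no manifold

**Example 4.** Write $e_\theta=(\cos\theta,\sin\theta)$, and define a matrix-valued map on $\mathbb R^2$ by
$$
Q(\rho e_\theta)=\rho^2e_{\theta/2}e_{\theta/2}^\top,\qquad\rho\ge0.
$$
This map is well defined, positively homogeneous of degree two and smooth away from $0$. Its derivative is therefore Lipschitz. For large $c$, the function $\varphi(z,v)=c\|z\|^2-\frac12\langle v,Q(z)v\rangle$ is convex in $z$ whenever $\|v\|\le1$, and it is concave in $v$. Hence
$$
f(z,w)=\max_{\|v\|\le1}\ \big\{\varphi(z,v)+\langle v,w\rangle\big\}
$$
is finite and convex on $\mathbb R^4$. Let $A=\partial f$ and $\bar x=\bar u=0$.

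By Danskin's formula, $A(z,w)$ is the convex hull of the points $(\nabla_z\varphi(z,v),v)$ with $v$ a maximizer. The maximizers form a convex set, and a vector $v$ with $\|v\|<1$ is a maximizer exactly when $w=Q(z)v$. It follows that a set is identifiable if and only if it contains
$$
S_\eta=\{(z,Q(z)v):\ \|z\|<\eta,\ \|v\|<\eta\}
$$
for some $\eta\in\,]0,1[$. Now
$$
S_\eta\setminus\{0\}=\{(\rho e_\theta,\ \tau\rho^2e_{\theta/2}):\ 0<\rho<\eta,\ |\tau|<\eta,\ \theta\in\mathbb R\}
$$
is homeomorphic to the product of an open interval and an open Möbius band. So the least identifiable dimension is $3$. Here $\nu=1$, while $A(0)=\{0\}\times\mathbb B_1(0)$ gives $j=2$.

If a topological $3$-manifold around $0$ were identifiable, then $S_\eta$ would embed in $\mathbb R^3$ for small $\eta$. By invariance of domain, the non-orientable $3$-manifold $S_\eta\setminus\{0\}$ would be homeomorphic to an open subset of $\mathbb R^3$. This is impossible.

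## 6 Conclusion

For a partly smooth operator at a non-degenerate dual vector, identification holds exactly when the graph locally embeds in $\mathbb R^n$. Resolvent-regularity is one way to obtain such an embedding. The same topological approach gives an exact criterion without partial smoothness, and it determines the least dimension of an identifiable set for every chart-regular operator.

For resolvent-regular operators with $\nu=\dim L(\bar x,\bar u)$, a Lipschitz manifold attains this dimension. When $\nu<\dim L(\bar x,\bar u)$, Example 4 shows that no manifold need attain it. The least dimension of an identifiable manifold in that case is not determined here.

## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230, 259–316 (1999)
2. Díaz, M., Izquierdo Lehmann, P., Lu, H., Yang, J.: Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436 (2026)
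3. Drusvyatskiy, D., Lewis, A.S.: Optimality, identifiability, and sensitivity. Math. Program. 147, 467–498 (2014); extended version arXiv:1207.6628
4. Fadili, J., Malick, J., Peyré, G.: Sensitivity analysis for mirror-stratifiable convex functions. SIAM J. Optim. 28, 2975–3000 (2018)
5. Granas, A., Jaworowski, J.W.: Some theorems on multi-valued mappings of subsets of the Euclidean space. Bull. Acad. Polon. Sci. 7, 277–283 (1959)
6. Hare, W.L., Lewis, A.S.: Identifying active constraints via partial smoothness and prox-regularity. J. Convex Anal. 11, 251–266 (2004)
7. Hurewicz, W.: Sur la dimension des produits cartésiens. Ann. of Math. 36, 194–197 (1935)
8. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press (1941)
9. Lewis, A.S.: Active sets, nonsmoothness, and sensitivity. SIAM J. Optim. 13, 702–725 (2002)
10. Lewis, A.S., Liang, J., Tian, T.: Partial smoothness and constant rank. SIAM J. Optim. 32, 276–291 (2022)
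11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
12. Qin, Z., Liang, J.: Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540 (2025)
13. Rockafellar, R.T.: Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire 2, 167–184 (1985)
14. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press (2014)
15. Spanier, E.H.: Algebraic Topology. McGraw-Hill (1966)
16. Wang, Y., Ma, J., Fattahi, S.: On the absence of identifiable manifolds in finite-max composite optimization. arXiv:2608.16684 (2026)
17. Wright, S.J.: Identifiable surfaces in constrained optimization. SIAM J. Control Optim. 31, 1063–1079 (1993)
18. Wu, H., Lee, C.-p., Xie, Y.: Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness. arXiv:2605.02754 (2026)
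19. Zajíček, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. 19, 179–189 (1978)
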